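\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\QTIC}{\mathrm{QTIC}}
\newcommand{\Qsec}{\mathrm{QTIC}_{\mathrm{sec}}}
\newcommand{\loo}{\hat\theta^{(\alpha)}}

\title{Quantum information criteria for many-body state estimation:\\ bias bounds uniform in the system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Takeuchi information criterion (QTIC) of Yano and Yamamoto estimates the quantum cross entropy of a fitted state from $n$ classical snapshots. Its known guarantee, a bias of $o(1/n)$, concerns one fixed regular model. In a many-body experiment, however, the number $p$ of Hamiltonian terms grows with the system and may far exceed $n$. We prove finite-sample bounds for this situation, in which the correction to be estimated has order $p/n$. For regular models, the bias of QTIC is $O(p^2/n^2)$. For local quantum Boltzmann machines at high temperature with an interior optimum, it is $O(p/n^2)$ for all $n$ and $p$, and this rate is sharp. We also introduce a secant form of QTIC whose bias for local quantum Boltzmann machines is $O(p/n^{3/2})$ at every temperature, for every true state and under arbitrary convex constraints. These bounds do not require a tomographically complete measurement. For random Pauli measurements on states without long-range order, the secant criterion selects an asymptotically optimal model as $n$ and $p$ diverge at any relative speed.
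\end{abstract}

\section{Introduction}

A state of many qubits can be estimated only within a model, and the data must usually decide which model to use. A standard family of models is given by quantum Boltzmann machines (QBMs) \cite{amin}, which are Gibbs states of Hamiltonians with adjustable coefficients. Adding interaction terms improves the fit, but it also increases the statistical error. Even for nearest-neighbour interactions, the number of coefficients is proportional to the number of qubits.

Classical statistics treats this trade-off with the criteria of Akaike \cite{akaike} and Takeuchi \cite{takeuchi}, which add to the training loss an estimate of its bias. Their higher-order theory in fixed dimension is described in Ref.~\cite{konishi}. They are closely related to cross validation and the jackknife \cite{stone,efron}. Conditions under which they select an asymptotically optimal model are given in Refs.~\cite{shibata,li,ding}.

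In quantum estimation, Akaike's criterion has been applied to the distribution of measurement outcomes \cite{usami,yin}, and Ref.~\cite{okamura} discussed information criteria for states on operator algebras. Yano and Yamamoto \cite{yy} constructed criteria for the quantum relative entropy. The most general of them, QTIC, uses classical shadows \cite{hkp} and has bias $o(1/n)$ for a regular model that need not contain the true state. Yano, Maeda and Yamamoto \cite{ymy} obtained a Bayesian counterpart for singular models. Both works fix the system, assume a tomographically complete measurement, and let $n\to\infty$. They give no bound on the number of copies needed before the correction is accurate on a large system.

In this paper we show that, for local QBMs, this number does not depend on the size of the system. If the Hamiltonian has $p$ terms, the bias of the uncorrected training loss is of order $p/n$ (Proposition~\ref{prop:scale}). A criterion is therefore useful when its remaining bias is $o(p/n)$. Our bounds are as follows.

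\begin{center}
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Criterion & Models & Bias & Useful range\\
\hline
Ref.~\cite{yy} & $\QTIC$ & regular & $o(1/n)$ & fixed $p$\\
Theorem~\ref{thm:regular} & $\QTIC$ & regular & $O(p^2/n^2)$ & $p=o(n)$\\
Theorem~\ref{thm:secant} & $\Qsec$ & local QBM, any temperature & $O(p/n^{3/2})$ & all $p$\\
Theorem~\ref{thm:high} & both & local QBM, high temperature & $O(p/n^2)$ & all $p$\\
\hline
\end{tabular}
\end{center}

The idea is to regard the fitted Hamiltonian as a function of the measured expectation values. The penalty of QTIC is computed from the derivative of this function, so it is accurate when the derivative varies slowly. Theorems~\ref{thm:regular} and \ref{thm:high} quantify that variation. Near a phase transition we have no size-independent control of it, but the function itself remains Lipschitz. The new criterion $\Qsec$ replaces the derivative by a finite difference, and then the Lipschitz property suffices.

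The Lipschitz property follows from strong convexity of the log-partition function. Strong convexity was proved with a size-dependent constant in Ref.~\cite{aaks}, with a uniform constant at high temperature in Ref.~\cite{hkt}, and recently with a volume-independent constant in Ref.~\cite{volume}. We use it as a tool and do not claim it as new. Our other tools are self-concordance estimates in the spirit of Ref.~\cite{bach}, a cluster expansion \cite{kp,hkt}, and a variance calculation of the type used for cross validation \cite{kkv} and for the second-order Stein formula \cite{bz}.

Section~\ref{sec:setting} recalls QTIC and fixes the notation. Section~\ref{sec:main} states the three bias bounds. Section~\ref{sec:selection} applies them to model selection and gives a lower bound valid for every criterion. Section~\ref{sec:conclusion} lists the remaining questions. The proofs are in the appendices.

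\section{Setting and the criterion QTIC}\label{sec:setting}

Let $\rho$ be an unknown state of $N$ qubits, and let $P_1,\dots,P_p$ be distinct non-identity Pauli strings with supports $S_1,\dots,S_p$. For $h\in\R^p$ put
\[
 \psi(h)=\log\Tr e^{h\cdot P},\qquad \sigma_h=e^{h\cdot P-\psi(h)},\qquad h\cdot P=\sum_a h_aP_a .
\]
A model is a continuous map $\theta\mapsto h(\theta)$ on a compact subset $\Theta$ of a Euclidean space. Every continuous family of invertible states on $\Theta$ has this form, with $p\le 4^N-1$. A QBM is the case $h(\theta)=\theta$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|\cdot\|$ for the operator norm.

The data are $n\ge2$ i.i.d.\ vectors $X_1,\dots,X_n\in\R^p$ such that
\begin{equation}\label{eq:data}
 \E X_\alpha=\mu,\qquad \mu_a=\Tr(\rho P_a),\qquad |X_\alpha|_\infty\le B .
\end{equation}
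Classical snapshots $\hat\rho_\alpha$ give such data through $X_{\alpha a}=\Tr(\hat\rho_\alpha P_a)$. We use the notation
\[
 \bar X=\frac1n\sum_\alpha X_\alpha,\quad Y_\alpha=X_\alpha-\mu,\quad \xi=\bar X-\mu,\quad
 \hat\Sigma=\frac1n\sum_\alpha(X_\alpha-\bar X)(X_\alpha-\bar X)^T,
\]
and let $\chi>0$ be an upper bound on $\|\mathrm{Cov}(X_1)\|$. Note that $\E|\xi|^2\le B^2p/n$ and $\Tr\hat\Sigma\le B^2p$.

Define $\cL_x(\theta)=\psi(h(\theta))-x\cdot h(\theta)$. The quantum cross entropy is
\[
 G(\theta)=-\Tr(\rho\log\sigma_{h(\theta)})=\cL_\mu(\theta).
\]
It differs from $D(\rho\|\sigma_{h(\theta)})$ by a constant that does not depend on the model. Let $\theta_0$ minimize $G$. The shadow log-likelihood of Ref.~\cite{yy} equals $-n\cL_{\bar X}$, and the estimator $\hat\theta$ is a measurable minimizer of $\cL_{\bar X}$. In this notation the criterion of Ref.~\cite{yy} is
\begin{equation}\label{eq:qtic}
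 \QTIC=2n\cL_{\bar X}(\hat\theta)+2\hat t,\qquad \hat t=\Tr(\hat I\hat J^{-1}),
\end{equation}
where $\hat J=\nabla^2\cL_{\bar X}(\hat\theta)$ and $\hat I=n^{-1}\sum_\alpha\nabla\cL_{X_\alpha}(\hat\theta)\nabla\cL_{X_\alpha}(\hat\theta)^T$. The error of a criterion IC is
\[
 \Err(\mathrm{IC})=G(\hat\theta)-\frac{\mathrm{IC}}{2n},
\]
and its bias is $\E\Err(\mathrm{IC})$. The result of Ref.~\cite{yy} reads $\E\Err(\QTIC)=o(1/n)$ for a fixed regular model.

We call the terms $(k,d)$-\emph{local} if every $S_a$ has at most $k$ qubits and meets $S_b$ for at most $d$ indices $b$, counting $b=a$. No lattice structure is assumed. A bound $|h|_\infty\le\beta$ plays the role of an inverse temperature.

For local terms, random Pauli measurements satisfy Eq.~\eqref{eq:data} with $B=3^k$. Bounding the row sums of the covariance matrix shows that one may take
\begin{equation}\label{eq:chi}
 \chi=d\,3^k+\max_a\sum_{b:\,S_a\cap S_b=\emptyset}\big|\Tr(\rho P_aP_b)-\mu_a\mu_b\big| .
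\end{equation}
Thus $\chi$ is a susceptibility. It is bounded when correlations are summable, and by absence of long-range order we mean $\chi=o(p)$.

Tomographic completeness is not needed for Eq.~\eqref{eq:data}. Greedy colouring splits the terms into at most $d$ groups, each with pairwise disjoint supports. One product basis per group then gives an observation with $B=1$ from at most $d$ copies.

\section{Bias of quantum information criteria in large systems}\label{sec:main}

We use strong convexity in the following form; see Refs.~\cite{aaks,hkt,volume}. For completeness, Appendix~\ref{app:convex} gives a proof under exactly these hypotheses.

\begin{lemma}\label{lem:convex}
For all $k,d,\beta$ there is $\kappa=\kappa(k,d,\beta)>0$ such that, for $(k,d)$-local terms, $\nabla^2\psi\ge\kappa I$ on $[-\beta,\beta]^p$.
\end{lemma}

\subsection{Regular models: QTIC for $p=o(n)$}

We first make the regularity assumption quantitative. Call a model $(L,\gamma,\eta)$-\emph{regular} for $\rho$ if the closed ball $\mathbb B$ of radius $\eta$ about $\theta_0$ lies in $\Theta$, the map $h$ is $C^3$ on $\mathbb B$, and the following hold.
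\begin{itemize}
\item[(R1)] On $\mathbb B$, $\ |h'u|\le L|u|$, $\ |h''(u,u)|_1\le L|u|^2$ and $|h'''(u,u,u)|\le L|u|^3$ for all $u$.
\item[(R2)] $\nabla^2G(\theta)\ge\gamma I$ at every $\theta\in\mathbb B$ with $G(\theta)\le G(\theta_0)+\eta$.
\item[(R3)] $G(\theta)-G(\theta_0)\ge\gamma\big(|\theta-\theta_0|^2+|h(\theta)-h(\theta_0)|^2\big)$ on $\Theta$.
\end{itemize}
By compactness, a fixed $C^3$ model has these properties for some positive constants whenever $\theta_0$ is a unique, interior minimizer with positive definite Hessian.

In a general model $\hat J$ may be singular on a rare event, so the expectation of Eq.~\eqref{eq:qtic} need not exist. In the next theorem we therefore truncate $\hat t$ to $[0,n]$, and set it to zero where it is undefined.

\begin{theorem}\label{thm:regular}
For every $(L,\gamma,\eta)$-regular model and all $n,p,N$,
\[
 |\E\Err(\QTIC)|\le C\,\frac{p^2}{n^2},
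\]
where $C$ depends only on $B,L,\gamma,\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:regular}. For a fixed model, the theorem improves $o(1/n)$ to $O(1/n^2)$. In the following cases its hypotheses hold uniformly in the system size, at every temperature.

\begin{proposition}\label{prop:regular}
Let the terms be $(k,d)$-local, let $h(\Theta)\subset[-\beta,\beta]^p$, and let $\mathbb B\subset\Theta$. The model is regular, with constants depending only on $k,d,\beta,\eta$ and $L$, in each of these cases:
\begin{enumerate}
\item it is a QBM, $L=1$, and $\rho$ is arbitrary;
\item $\rho=\sigma_{h(\theta_0)}$, $h$ is $C^3$ on $\mathbb B$ and satisfies {\rm(R1)}, and $|h(\theta)-h(\theta')|\ge|\theta-\theta'|/L$ on $\Theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $\nabla\psi(h(\theta_0))=\mu$. Lemma~\ref{lem:convex} gives $G(\theta)-G(\theta_0)\ge\frac\kappa2|h(\theta)-h(\theta_0)|^2$, and (R3) follows. For a QBM, (R1) is trivial and (R2) is Lemma~\ref{lem:convex}. In the second case $G(\theta)-G(\theta_0)=D(\rho\|\sigma_{h(\theta)})$. On the set in (R2), Pinsker's inequality therefore gives $|\nabla\psi-\mu|_\infty\le\sqrt{2\eta}$, so
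\[
 \nabla^2G(u,u)=\psi''(h'u,h'u)+(\nabla\psi-\mu)\cdot h''(u,u)\ge\big(\kappa L^{-2}-L\sqrt{2\eta}\big)|u|^2 .
\]
Decreasing $\eta$ proves (R2).
\end{proof}

Condition (R1) holds uniformly in $N$ if the coefficients have bounded derivatives up to order three, each depends on boundedly many parameters, and each parameter enters boundedly many coefficients. An example is a Hamiltonian-based model \cite{verdon} made of a bounded-degree Ising energy and a circuit of constant depth.

\subsection{Any temperature: a secant criterion for all $p$}

Consider a QBM, and let $\loo$ be the estimator computed without $X_\alpha$. We define
\begin{equation}\label{eq:sec}
 \Qsec=2n\cL_{\bar X}(\hat\theta)+2\hat b,\qquad
 \hat b=\sum_{\alpha=1}^n(\hat\theta-\loo)\cdot(X_\alpha-\bar X).
\end{equation}
This is a jackknife-type penalty \cite{stone,efron}. It needs no further measurements, and the state being assessed is still $\sigma_{\hat\theta}$. If all the fits are interior points, their stationarity equations give
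\[
 \hat b=\frac1{n-1}\sum_\alpha(X_\alpha-\bar X)^T\bar J_\alpha^{-1}(X_\alpha-\bar X),\qquad
 \hat t=\frac1n\sum_\alpha(X_\alpha-\bar X)^T\hat J^{-1}(X_\alpha-\bar X).
\]
Here $\bar J_\alpha$ is the average of the Bogoliubov Fisher information $\nabla^2\psi$ over the segment from $\loo$ to $\hat\theta$, which explains the name.

\begin{theorem}\label{thm:secant}
Consider a QBM with $(k,d)$-local terms on any nonempty compact convex set $\Theta\subset[-\beta,\beta]^p$. For every state $\rho$ and all $n,p,N$,
\[
 |\E\Err(\Qsec)|\le\frac{2B^2}{\kappa}\,\frac{p}{n^{3/2}} .
\]
More precisely, $\Err(\Qsec)=D_1+D_2+D_3$, where $D_1=\theta_0\cdot\xi$, $\ \E D_1=\E D_2=0$, and
\[
 (\E D_1^2)^{1/2}\le|\theta_0|\sqrt{\frac\chi n},\qquad
 (\E D_2^2)^{1/2}\le\frac{2B}{\kappa}\frac{\sqrt{\chi p}}{n},\qquad
 (\E D_3^2)^{1/2}\le\frac{2B^2}{\kappa}\frac{p}{n^{3/2}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:secant}. The true state may be pure or lie far from the model, $\theta_0$ may lie on the boundary of $\Theta$, and the model may contain phase transitions. In all cases $O(\epsilon^{-2})$ observations reduce the bias to $\epsilon p/n$, whatever the number of qubits.

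The decomposition also controls a single experiment. For fixed $p$, the fluctuation $D_1$ is typically much larger than the penalty. But $|\theta_0|\le\beta\sqrt p$, so all three terms are $o(p/n)$ when $n\to\infty$ and $p/(\chi n)\to\infty$. In that regime the criterion estimates the realized loss $G(\hat\theta)$ with an error smaller than the correction it applies.

\subsection{High temperature: QTIC for all $p$}

At high temperature the original criterion, without truncation, is itself valid for every system size.

\begin{theorem}\label{thm:high}
There is $\beta_*=\beta_*(d)>0$ with the following property. Consider a QBM with $(k,d)$-local terms on $\Theta=[-\beta,\beta]^p$, where $\beta\le\beta_*$. Let $\rho$ be any state for which $|\theta_0|_\infty\le\beta-\eta$, with $\eta>0$. Then, for all $n,p,N$,
\[
 |\E\Err(\QTIC)|+|\E\Err(\Qsec)|+\frac{\E|\QTIC-\Qsec|}{2n}\le C\,\frac{p}{n^2},
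\]
where $C$ depends only on $B,d,\eta$. The rate is sharp for $\QTIC$. For $P_a=Z_a$, the maximally mixed state, random Pauli measurements and fixed $\beta$, its bias is $3p/n^2+O(p/n^3)$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. The condition on $\rho$ involves only its $p$ expectation values $\mu_a$. No decay of correlations in $\rho$ is assumed.

\section{Application to model selection}\label{sec:selection}

In this section the terms are $(k,d)$-local, the measurement is the random Pauli measurement, and the models are QBMs on compact convex subsets of $[-\beta,\beta]^p$. A model that omits some interactions is obtained by fixing the corresponding coordinates at zero. The proofs are in Appendix~\ref{app:selection}.

We first confirm that $p/n$ is the correct scale of comparison. Call a model $(\nu,\eta)$-\emph{nondegenerate} if there is a set of at least $\nu p$ coordinates such that $\theta_0+u\in\Theta$ whenever $u$ is supported on that set and $|u|_\infty\le\eta$.

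\begin{proposition}\label{prop:scale}
For a $(\nu,\eta)$-nondegenerate model and every $\rho,n,p$,
\[
 c\,\frac pn\le\E\big[G(\hat\theta)-\cL_{\bar X}(\hat\theta)\big]\le\frac{B^2}{\kappa}\frac pn,
 \qquad \E G(\hat\theta)-G(\theta_0)\ge c\,\frac pn,
\]
where $c>0$ depends only on $k,d,\beta,\nu,\eta$.
\end{proposition}

Hence Theorems~\ref{thm:secant} and \ref{thm:high} remove all but a fraction $O(n^{-1/2})$ and $O(n^{-1})$, respectively, of the bias of the training loss.

Now take $K$ models with fitted states $\hat\sigma_1,\dots,\hat\sigma_K$, and let $\hat m$ minimize $\Qsec$. Let $\theta_*$ minimize $G$ over the whole box, and put $\mathcal E_m=D(\rho\|\hat\sigma_m)-D(\rho\|\sigma_{\theta_*})\ge0$.

\begin{theorem}\label{thm:select}
Suppose that $\epsilon=\sqrt{K\chi/p}\le1/2$. Then
\[
 \E\,\mathcal E_{\hat m}\le(1+4\epsilon)\,\E\min_m\mathcal E_m+C\big(\epsilon+n^{-1/2}\big)\frac pn,
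\]
with $C=C(k,d,\beta)$. If every model is $(\nu,\eta)$-nondegenerate, then
\[
 \E D(\rho\|\hat\sigma_{\hat m})\le\Big(1+C'\big(\epsilon+n^{-1/2}\big)\Big)\min_m\E D(\rho\|\hat\sigma_m),
\]
with $C'=C'(k,d,\beta,\nu,\eta)$.
\end{theorem}

For fixed $K$ and a state without long-range order, the last factor tends to one as $n,p\to\infty$ at any relative speed. This is asymptotic efficiency in the sense of Refs.~\cite{shibata,li}, for the quantum relative entropy.

The dependence on $\chi$ in Theorem~\ref{thm:secant} cannot be avoided by another criterion.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,n_0>0$ such that the following holds. Let $N=p$, $P_a=Z_a$, $\Theta=[-1,1]^p$ and $n\ge n_0$, and let $s$ divide $p$. There is a finite family of states, each with $\|\mathrm{Cov}(X_1)\|\le3s$ and $|\theta_0|^2\le p/n$, on which every function {\rm IC} of the data satisfies
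\[
 \max_\rho\big(\E\Err(\mathrm{IC})^2\big)^{1/2}\ge c\,\frac{\sqrt{sp}}{n}.
\]
\end{proposition}

This matches the bounds on $D_1$ and $D_2$. For $s=p$ it shows that, under long-range order, no criterion can always estimate the realized loss to within $o(p/n)$, although its bias can be that small.

\section{Conclusion}\label{sec:conclusion}

We have replaced the asymptotic unbiasedness of QTIC by finite-sample bounds with explicit dependence on the number of Hamiltonian terms. For local QBMs, the number of copies needed for an accurate bias correction is independent of the system size. The original criterion achieves this at high temperature, and its secant form achieves it at every temperature. A bounded number of product bases suffices, which answers, for these models, the question about incomplete measurements raised in Ref.~\cite{yy}.

Several questions remain. We do not know whether the original QTIC is accurate at low temperature when $p\gg n$, or whether the exponent $3/2$ in Theorem~\ref{thm:secant} is optimal. The constants deteriorate quickly as $\beta$ grows. Singular models and the two Akaike-type criteria of Ref.~\cite{yy} are not treated. Finally, the results concern the number of copies only: both criteria still require evaluating the log-partition function.

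\appendix

\section{Details of the bias derivation}

The letter $C$ and the symbol $O(\cdot)$ involve only the constants permitted in the statement being proved. We repeatedly use the identity $G(\hat\theta)-\cL_{\bar X}(\hat\theta)=h(\hat\theta)\cdot\xi$.

\subsection{Regular models: proof of Theorem~\ref{thm:regular}}\label{app:regular}

\noindent\textbf{The fitted Hamiltonian.}
Put $h_0=h(\theta_0)$, and let $\theta_x$ be any minimizer of $\cL_x$. Then $G(\theta_x)-G(\theta_0)\le(x-\mu)\cdot(h(\theta_x)-h_0)$. By (R3), for every $x$,
\begin{equation}\label{eq:global}
 |\theta_x-\theta_0|,\ |h(\theta_x)-h_0|\le\frac{|x-\mu|}{\gamma},\qquad
 G(\theta_x)-G(\theta_0)\le\frac{|x-\mu|^2}{\gamma}.
\end{equation}
Fix $r\in(0,1]$ with $r<\gamma\eta$, $Lr\le\gamma/2$ and $r^2/\gamma+Lr^2/\gamma^2\le\eta$, and let $|x-\mu|<r$.

Any two minimizers lie in the interior of $\mathbb B$, at distance at most $2r/\gamma$. Along the segment joining them, $h$ differs from its linear interpolation by at most $L(2r/\gamma)^2/8$ in $\ell^1$. The function $\psi(h)-\mu\cdot h$ is convex and $2$-Lipschitz in $\ell^1$. So $G\le G(\theta_0)+\eta$ on the segment, and there
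\[
 \nabla^2\cL_x=\nabla^2G-(x-\mu)\cdot h''\ge\tfrac\gamma2I .
\]
The minimizer is therefore unique. It is continuous in $x$ by compactness, and $C^2$ by the implicit function theorem. With $J=\nabla^2\cL_x(\theta_x)$, the map $F(x)=h(\theta_x)-h_0$ satisfies
\begin{equation}\label{eq:jac}
 F'(x)=h'J^{-1}h'^T,\qquad 0\le F'(x)\le(2L^2/\gamma)I .
\end{equation}

\noindent\textbf{Variation of the derivative.}
Stahl's theorem \cite{stahl} states that, for Hermitian matrices $H$ and $V$, there is a positive measure $m$ on $[-\|V\|,\|V\|]$ with $\Tr e^{H+tV}=\int e^{ts}\,dm(s)$. Thus $\psi''(v,v)$ and $\psi'''(v,v,v)$ are the second and third central moments of a random variable bounded by $\|v\cdot P\|\le|v|_1$. It follows that
\begin{equation}\label{eq:bmv}
 \psi''(v,v)\le|v|_1^2,\qquad|\psi'''(v,v,v)|\le2\sqrt p\,|v|\,\psi''(v,v).
\end{equation}
Work at $\theta_x$, and write $|u|_J^2=u^TJu\ge\gamma|u|^2/2$, $v=h'u$ and $w=h''(u,u)$. Since $|\nabla\psi-x|_\infty\le3$,
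\[
 \psi''(v,v)=|u|_J^2-(\nabla\psi-x)\cdot w\le C|u|_J^2 .
\]
The chain rule gives
\[
 \cL_x'''(u,u,u)=\psi'''(v,v,v)+3\psi''(v,w)+(\nabla\psi-x)\cdot h'''(u,u,u).
\]
Each term is at most $C\sqrt p\,|u|_J^3$ in absolute value, by Eq.~\eqref{eq:bmv}, (R1) and the Cauchy--Schwarz inequality. Polarization yields $|\cL_x'''(u,u,u')|\le C\sqrt p\,|u|_J^2|u'|_J$.

Differentiate with respect to $x$ along a unit vector $e$. Then $\dot\theta=J^{-1}h'^Te$ has $|\dot\theta|_J^2=e^TF'e\le C$, and
\[
 |u^T\dot Ju|=|\cL_x'''(u,u,\dot\theta)-e\cdot h''(u,u)|\le C\sqrt p\,|u|_J^2 .
\]
Hence $\|J^{-1}\dot JJ^{-1}\|\le C\sqrt p$. The derivative of $h'(\theta_x)$ has norm at most $C$. By Eq.~\eqref{eq:jac}, $F'$ is $C\sqrt p$-Lipschitz on the ball $|x-\mu|<r$.

\medskip\noindent\textbf{Calculation of the bias.}
Take a smooth function $\omega$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Put $\tilde F(x)=\omega(|x-\mu|/r)F(x)$, extended by zero. On $\R^p$ we have $\|\tilde F'\|\le C$, and $\tilde F'$ is $C\sqrt p$-Lipschitz. The vector $\bar X-Y_\alpha/n$ is independent of $Y_\alpha$, and $|Y_\alpha|\le2B\sqrt p$. Therefore
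\begin{align}
 \E[\tilde F(\bar X)\cdot\xi]
 &=\frac1n\sum_\alpha\E\big[(\tilde F(\bar X)-\tilde F(\bar X-Y_\alpha/n))\cdot Y_\alpha\big]\nonumber\\
 &=\frac1{n^2}\sum_\alpha\E\big[Y_\alpha^T\tilde F'(\bar X)Y_\alpha\big]+O\Big(\frac{p^2}{n^2}\Big)
 =\frac1n\E\Tr(\tilde F'(\bar X)\hat\Sigma)+O\Big(\frac{p^2}{n^2}\Big).\label{eq:stein}
\end{align}
The last step uses $n^{-1}\sum_\alpha Y_\alpha Y_\alpha^T=\hat\Sigma+\xi\xi^T$.

Suppose first that $n\ge C_0p$, where $C_0=2L^2B^2/\gamma$. On the event $|\xi|<r/2$ we have $\tilde F(\bar X)=h(\hat\theta)-h_0$. Stationarity gives $\nabla\cL_{X_\alpha}(\hat\theta)=-h'^T(X_\alpha-\bar X)$ there. So $\hat t=\Tr(\tilde F'(\bar X)\hat\Sigma)\in[0,C_0p]$, and the truncation is inactive. Off this event, each of
\[
 |(h(\hat\theta)-h_0)\cdot\xi|,\qquad|\tilde F(\bar X)\cdot\xi|,\qquad\hat t/n,\qquad|\Tr(\tilde F'(\bar X)\hat\Sigma)|/n
\]
is at most $C(1+|\xi|^2)$, and hence at most $C|\xi|^4$; for the first we use Eq.~\eqref{eq:global}. Expanding the fourth power gives $\E|\xi|^4\le3(4B^2p)^2/n^2$. Since $\E[h_0\cdot\xi]=0$, Eq.~\eqref{eq:stein} proves the theorem in this case.

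If $n<C_0p$, Eq.~\eqref{eq:global} gives directly $|\E\Err(\QTIC)|\le B^2p/(\gamma n)+1\le Cp^2/n^2$. \qed

\subsection{Secant criterion: proof of Theorem~\ref{thm:secant}}\label{app:secant}

Now let $F(x)$ be the minimizer of $\cL_x$ on $\Theta$, which is unique by Lemma~\ref{lem:convex}. It satisfies $(\nabla\psi(F(x))-x)\cdot(\theta-F(x))\ge0$ for $\theta\in\Theta$. Adding these inequalities at $x$ and $y$ gives $\kappa|F(x)-F(y)|^2\le(x-y)\cdot(F(x)-F(y))$. Together with the inequality at $x=\mu$, this yields
\begin{equation}\label{eq:lip}
 |F(x)-F(y)|\le\frac{|x-y|}{\kappa},\qquad G(\theta)-G(\theta_0)\ge\frac\kappa2|\theta-\theta_0|^2\quad(\theta\in\Theta).
\end{equation}
We have $\theta_0=F(\mu)$, $\hat\theta=F(\bar X)$ and $\loo=F(\bar X-\delta_\alpha)$, where $\delta_\alpha=(X_\alpha-\bar X)/(n-1)$. Since $\sum_\alpha\delta_\alpha=0$ and $X_\alpha-\bar X=Y_\alpha-\xi$, the error $\hat\theta\cdot\xi-\hat b/n$ is the sum of
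\[
 D_1=\theta_0\cdot\xi,\qquad D_2=\frac1n\sum_\alpha(\loo-\theta_0)\cdot Y_\alpha,\qquad D_3=\frac1n\sum_\alpha(\hat\theta-\loo)\cdot\xi .
\]
The claims about $D_1$ are immediate.

\medskip\noindent\textbf{Calculation of $D_2$.}
Put $W_\alpha=(\loo-\theta_0)\cdot Y_\alpha$, and let $\E_\alpha$ denote integration over $X_\alpha$ alone. Since $\loo$ does not depend on $X_\alpha$, we have $\E_\alpha W_\alpha=0$ and
\[
 \E W_\alpha^2\le\chi\,\E|\loo-\theta_0|^2\le\frac{\chi B^2p}{\kappa^2(n-1)} .
\]
The variable $\E_2W_1$ does not depend on $X_2$, so it is orthogonal to both $W_2$ and $\E_1W_2$. The same holds with the indices exchanged. Consequently
\[
 \E W_1W_2=\E(W_1-\E_2W_1)(W_2-\E_1W_2)\le\E(W_1-\E_2W_1)^2\le\chi\,\E|\hat\theta^{(1)}-\E_2\hat\theta^{(1)}|^2 .
\]
Replacing $X_2$ by $\mu$ moves $\hat\theta^{(1)}$ by at most $|Y_2|/(\kappa(n-1))$. The conditional mean is the best approximation that does not depend on $X_2$, so the last expression is at most $\chi B^2p/(\kappa^2(n-1)^2)$. Summing the $n$ diagonal and $n(n-1)$ off-diagonal terms gives
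\[
 \E D_2^2\le\frac{2\chi B^2p}{\kappa^2n(n-1)}\le\frac{4\chi B^2p}{\kappa^2n^2}.
\]

\noindent\textbf{Calculation of $D_3$.}
By Eq.~\eqref{eq:lip} and $\Tr\hat\Sigma\le B^2p$,
\begin{equation}\label{eq:D3}
 |D_3|\le\frac{|\xi|}{\kappa n}\sum_\alpha|\delta_\alpha|\le\frac{B\sqrt p}{\kappa(n-1)}\,|\xi| .
\end{equation}
The bound on $\E D_3^2$ follows, and the bias equals $\E D_3$. \qed

\subsection{High temperature: proof of Theorem~\ref{thm:high}}\label{app:high}

\noindent\textbf{Cluster expansion.}
This step is standard \cite{kp,hkt}. For $\Lambda\subset[p]=\{1,\dots,p\}$ and $z\in\mathbb C^p$, let $\mathcal Z_\Lambda=2^{-N}\Tr\exp(\sum_{a\in\Lambda}z_aP_a)$. Group the words in the exponential series by their set $T$ of letters, so that $\mathcal Z_\Lambda=\sum_{T\subset\Lambda}w(T)$. Then $|w(T)|\le\prod_{a\in T}(e^{|z_a|}-1)$, and $w$ factorizes over the connected components of $T$ in the overlap graph. For $a\in\Lambda$ this gives
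\[
 \mathcal Z_\Lambda-\mathcal Z_{\Lambda\setminus a}=\sum_{T\subset\Lambda\ \mathrm{connected},\ T\ni a}w(T)\,\mathcal Z_{\Lambda\setminus T^+},
\]
where $T^+$ consists of the at most $d|T|$ terms that overlap a term of $T$. A connected set of size $j$ containing $a$ is the range of a walk of length $2(j-1)$ from $a$, so there are at most $d^{2j}$ such sets.

Choose $r>0$ with $d^22^d(e^{2r}-1)\le1/3$, and let $|z|_\infty\le2r$. We claim that $\mathcal Z_\Lambda\ne0$ and $|\mathcal Z_\Lambda/\mathcal Z_{\Lambda\setminus a}-1|\le1/2$. By induction on $|\Lambda|$ we have $|\mathcal Z_{\Lambda\setminus T^+}/\mathcal Z_{\Lambda\setminus a}|\le2^{d|T|}$. The displayed sum, divided by $\mathcal Z_{\Lambda\setminus a}$, thus has modulus at most $\sum_{j\ge1}3^{-j}=1/2$, which proves the claim.

Hence $\log(\mathcal Z_{[p]}/\mathcal Z_{[p]\setminus a})$ is holomorphic and bounded by $1$ on this polydisc, and its derivative in $z_a$ is $\partial_a\psi$. Write $J=\nabla^2\psi$. Cauchy's estimates give $L=L(d)$ such that
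\begin{equation}\label{eq:third}
 \|J(\theta)-J(\theta')\|_{\infty\to\infty}\le L|\theta-\theta'|_\infty\qquad\text{on }[-r/2,r/2]^p .
\end{equation}
Put $\beta_*=\min\{r/2,1/(2L)\}$. Since $J(0)=I$ and $J$ is symmetric, $J-I$ has norm at most $1/2$ on $\ell^1$, $\ell^2$ and $\ell^\infty$ throughout $\Theta$. In particular we may take $\kappa=1/2$.

\medskip\noindent\textbf{Linearization of the fits.}
Use the notation of Appendix~\ref{app:secant}. If $\Pi$ clips each coordinate to $[-\beta,\beta]$, optimality says that $F(x)=\Pi(F(x)+x-\nabla\psi(F(x)))$. The bound on $J-I$ then implies $|F(x)-F(y)|_\infty\le2|x-y|_\infty$. So $u_\alpha=\hat\theta-\loo$ satisfies $|u_\alpha|_\infty\le C/n$.

Let $\mathcal A_\alpha$ be the set of coordinates at which $\hat\theta$ or $\loo$ equals $\pm\beta$. By the assumption on $\theta_0$,
\[
 \E|\mathcal A_\alpha|\le\eta^{-2}\big(\E|\hat\theta-\theta_0|^2+\E|\loo-\theta_0|^2\big)\le Cp/n .
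\]
The vector $\bar J_\alpha u_\alpha=\nabla\psi(\hat\theta)-\nabla\psi(\loo)$ agrees with $\delta_\alpha$ outside $\mathcal A_\alpha$. Thus $|\bar J_\alpha u_\alpha-\delta_\alpha|_1\le C|\mathcal A_\alpha|/n$. Equation~\eqref{eq:third} gives $|(\hat J-\bar J_\alpha)u_\alpha|_1\le Cp/n^2$. Therefore
\[
 u_\alpha=\hat J^{-1}\delta_\alpha+e_\alpha,\qquad\E|e_\alpha|_1\le Cp/n^2 .
\]

\noindent\textbf{Calculation of the bias.}
Since $\sum_\alpha\delta_\alpha=0$, we have $D_3=n^{-1}\sum_\alpha e_\alpha\cdot\xi$. As $|\xi|_\infty\le2B$, this gives $\E|D_3|\le Cp/n^2$, which bounds the bias of $\Qsec$. Next, with $g=\bar X-\nabla\psi(\hat\theta)$,
\[
 \hat b=\frac n{n-1}\Tr(\hat J^{-1}\hat\Sigma)+\sum_\alpha e_\alpha\cdot(X_\alpha-\bar X),\qquad
 \hat t=\Tr(\hat J^{-1}\hat\Sigma)+g^T\hat J^{-1}g .
\]
Because $\nabla\psi(\theta_0)=\mu$, we have $|g|\le4|\xi|$. Hence $\E|\hat b-\hat t|\le Cp/n$, and the other two bounds follow.

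\medskip\noindent\textbf{Sharpness.}
In the stated example the error is a sum over qubits, so take $p=1$. Then $X_\alpha$ is symmetric with variance $3$. Outside an event of exponentially small probability, $\hat\theta=\artanh\xi$ and $\hat t=\hat\Sigma/(1-\xi^2)$. Both $\hat\theta$ and $\hat t$ are always bounded. We have $\E\xi^4=27/n^2+O(n^{-3})$, $\E\xi^6=O(n^{-3})$, $\E\hat\Sigma=3-3/n$ and $\E\hat\Sigma\xi^2=9/n+O(n^{-2})$. Thus
\[
 \E\hat\theta\xi=\frac3n+\frac9{n^2}+O(n^{-3}),\qquad\frac{\E\hat t}{n}=\frac3n+\frac6{n^2}+O(n^{-3}),
\]
and the difference is as claimed. \qed

\section{Proofs for model selection}\label{app:selection}

\subsection{Proof of Proposition~\ref{prop:scale}}

The upper bound follows from Eq.~\eqref{eq:lip}, since $\E[\hat\theta\cdot\xi]=\E[(\hat\theta-\theta_0)\cdot\xi]$. For the lower bounds we construct a competitor to $\hat\theta$.

Among the free coordinates, choose greedily $q\ge\nu p/d$ terms with disjoint supports, and label them $1,\dots,q$. Let $\mathcal F_a$ be generated by the bases and outcomes on $S_1\cup\dots\cup S_a$ in all rounds. Given $\mathcal F_{a-1}$, the variables $X_{1a},\dots,X_{na}$ are independent and bounded by $3^k$. Each has conditional mean in $[-1,1]$ and conditional second moment $3^{|S_a|}\ge3$. So $\zeta_a=\bar X_a-\E[\bar X_a|\mathcal F_{a-1}]$ satisfies $\E\zeta_a^2\ge2/n$ and $\E\zeta_a^4\le C/n^2$. H\"older's inequality gives $\E|\zeta_a|\ge c_1/\sqrt n$, with $c_1=c_1(k)>0$.

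Put $t=\min\{c_1,\eta/2\}$ and
\[
 u_a=\frac t{\sqrt n}\big(\sgn\zeta_a-\E[\sgn\zeta_a|\mathcal F_{a-1}]\big)\quad(a\le q),\qquad u_a=0\quad(a>q).
\]
Then $\theta_0+u\in\Theta$, $\E u=0$, and $\E[u\cdot\xi]=tn^{-1/2}\sum_{a\le q}\E|\zeta_a|\ge qt^2/n$.

The $u_a$ are martingale differences, each with conditional range of length at most $2t/\sqrt n$. Hoeffding's lemma, applied in a joint eigenbasis of $P_1,\dots,P_q$, gives $\E e^{u\cdot P}\le e^{qt^2/(2n)}I$. By the Golden--Thompson and Jensen inequalities,
\[
 \E G(\theta_0+u)-G(\theta_0)\le\log\Tr\big(\sigma_{\theta_0}\E e^{u\cdot P}\big)\le\frac{qt^2}{2n}.
\]
Now $\cL_{\bar X}(\hat\theta)\le\cL_{\bar X}(\theta_0+u)$ and $G(\hat\theta)\ge G(\theta_0)$. Taking expectations yields $\E[\hat\theta\cdot\xi]\ge qt^2/(2n)$, which is the first lower bound. The Cauchy--Schwarz inequality then gives $\E|\hat\theta-\theta_0|^2\ge q^2t^4/(4B^2pn)$, and Eq.~\eqref{eq:lip} gives the second. \qed

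\subsection{Proof of Theorem~\ref{thm:select}}

Let $\theta_{0,m}$, $D_{2,m}$ and $D_{3,m}$ refer to model $m$. By Theorem~\ref{thm:secant}, $\hat m$ minimizes
\[
 \mathcal E_m-(\theta_{0,m}-\theta_*)\cdot\xi-D_{2,m}-D_{3,m}.
\]
Write $(\theta_{0,m}-\theta_*)\cdot\xi=|\theta_{0,m}-\theta_*|z_m$, where $\E z_m^2\le\chi/n$. Equation~\eqref{eq:lip} for the whole box gives $\frac\kappa2|\theta_{0,m}-\theta_*|^2\le G(\theta_{0,m})-G(\theta_*)\le\mathcal E_m$. The linear term is therefore at most $\epsilon\mathcal E_m+z_m^2/(2\epsilon\kappa)$ in absolute value, and
\[
 (1-\epsilon)\mathcal E_{\hat m}\le(1+\epsilon)\min_m\mathcal E_m+2\max_m\Big(\frac{z_m^2}{2\epsilon\kappa}+|D_{2,m}|+|D_{3,m}|\Big).
\]
We have $\E\max_mz_m^2\le K\chi/n=\epsilon^2p/n$ and $\E\max_m|D_{2,m}|\le(\sum_m\E D_{2,m}^2)^{1/2}\le C\epsilon p/n$. The bound \eqref{eq:D3} is the same for all models, so $\E\max_m|D_{3,m}|\le Cp/n^{3/2}$. This proves the first inequality. The second follows because $p/n\le c^{-1}\min_m\E\mathcal E_m$ by Proposition~\ref{prop:scale}, and $D(\rho\|\sigma_{\theta_*})\ge0$. \qed

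\subsection{Proof of Proposition~\ref{prop:lower}}

Split the qubits into $p/s$ blocks of size $s$, and put $\tau=1/(2\sqrt n)$. For $m_j\in\{\pm\tau\}$ let
\[
 \rho=\bigotimes_j\Big(\frac{1+m_j}2|0^s\rangle\langle0^s|+\frac{1-m_j}2|1^s\rangle\langle1^s|\Big).
\]
The covariance of $X_1$ is block diagonal, with blocks $(1-\tau^2)\mathbf 1\mathbf 1^T+2I$, so its norm is at most $3s$. Also $|\theta_0|_\infty=\artanh\tau\le n^{-1/2}$.

Draw the $m_j$ independently and uniformly. Each round can be simulated by drawing signs $z_{\alpha j}$ with mean $m_j$ and measuring the corresponding basis state. Given $z$, the data are independent of $m$. Given $z$, the $m_j$ are also independent of each other, with variances $\tau^2/\cosh^2(n\bar z_j\artanh\tau)$, where $\bar z_j=n^{-1}\sum_\alpha z_{\alpha j}$.

Let $T_j$ be the sum of $\hat\theta_a$ over block $j$. Since $G(\hat\theta)=\psi(\hat\theta)-\sum_jm_jT_j$, the average squared error of any criterion is at least
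\[
 \E\,\mathrm{Var}\big(G(\hat\theta)\,\big|\,z,\text{data}\big)=\sum_j\E\big[T_j^2\,\mathrm{Var}(m_j|z)\big].
\]
The estimator $\hat\theta_a$ equals $\artanh\bar X_a$ if $|\bar X_a|\le\tanh1$, and $\sgn\bar X_a$ otherwise. Hence $|\hat\theta_a-\bar X_a|\le C\bar X_a^2$. For $a$ in block $j$ and given $z$, the variable $\bar X_a$ has mean $\bar z_j$ and variance $2/n$.

For large $n$, the event $1\le\sqrt n|\bar z_j|\le2$ has probability bounded below, by the central limit theorem. On this event $|\E[T_j|z]|\ge s/(2\sqrt n)$ and $\mathrm{Var}(m_j|z)\ge\tau^2/\cosh^22$. Each summand is thus at least a constant times $s^2/n^2$, and there are $p/s$ summands. \qed

\section{Proof of strong convexity}\label{app:convex}

We prove Lemma~\ref{lem:convex}. The use of local commutator tests and of a Gaussian time filter follows Ref.~\cite{can} and the work on quantum Gibbs samplers cited there. Put $H=h\cdot P$, $\sigma=\sigma_h$, $A(t)=e^{itH}Ae^{-itH}$ and $\langle V,W\rangle=\Tr(V^\dagger\sigma^{1/2}W\sigma^{1/2})$. For $v\in\R^p$, let $W_v=v\cdot P-\Tr(\sigma\,v\cdot P)I$. The logarithmic mean dominates the geometric mean, so
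\begin{equation}\label{eq:kms}
 \psi''(v,v)=\int_0^1\Tr(\sigma^sW_v\sigma^{1-s}W_v)\,ds\ge\langle W_v,W_v\rangle .
\end{equation}

\noindent\textbf{Commutator bounds.}
Let $\Gamma_{ab}=1$ if $S_a\cap S_b\ne\emptyset$ and $\Gamma_{ab}=0$ otherwise. Put $\lambda=2\beta d$ and $M(t)=2\Gamma e^{2\beta|t|\Gamma}$, so that $\|\Gamma\|\le d$ and $\|M(t)\|\le2de^{\lambda|t|}$. For contractions $A$ and $A'$ supported on $S_a$ and $S_b$, we have $\|A(t)-A\|\le\lambda|t|$ and
\begin{equation}\label{eq:lr}
 \|[A(t),A']\|\le M_{ab}(t),\qquad\|[A(t)-A,A']\|\le|t|\big((\lambda I+2\beta\Gamma)M(t)\big)_{ab}.
\end{equation}
This is the Lieb--Robinson argument \cite{lr}. If $H_a$ collects the terms that meet $S_a$, then
\[
 \tfrac d{dt}[A(t),A']=i[H_a(t),[A(t),A']]-i[A(t),[H_a(t),A']].
\]
The first term generates a norm-preserving evolution. So the matrix $c(t)$ of suprema of $\|[A(t),A']\|$ obeys $c(t)\le2\Gamma+2\beta\Gamma|\int_0^tc|$ entrywise, and iteration gives the first bound. Integrating the same derivative gives the second.

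\medskip\noindent\textbf{Test functionals.}
Let $\E_Q$ denote the average over all Pauli strings $Q$ on $S_a$, including the identity, and write $R=QP_a$. Define
\[
 \varphi_a^{s,t}(W)=\E_Q\Tr\big(\sigma R(s)[W,Q(t)]\big),\qquad U_{ab}(s,t)=\varphi_a^{s,t}(P_b).
\]
Since $\E_QQP_aQ=0$, we have $U_{ab}(0,0)=\E_Q\Tr(\sigma QP_aP_bQ)$. This equals $1$ for $b=a$. For $b\neq a$ it has modulus at most $1$, and it vanishes unless $P_b$ agrees with $P_a$ on $S_a$, which forces $S_a\subsetneq S_b$. Hence $(U(0,0)-I)^k=0$ and $\|U(0,0)^{-1}\|\le u:=kd^k$. By Eq.~\eqref{eq:lr},
\[
 \|U(s,t)-U(0,0)\|\le2d\lambda(|s|+2|t|)e^{\lambda|t|}.
\]
Let $f(t)=\Omega(2\pi)^{-1/2}e^{-\Omega^2t^2/2}$. Choose $\Omega=\Omega(k,d,\beta)$ so large that the integral of the right side against $f(s)f(t)$ is at most $1/(2u)$. The functionals $\varphi_a=\iint f(s)f(t)\varphi_a^{s,t}\,ds\,dt$ vanish on $I$, and therefore
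\begin{equation}\label{eq:detect}
 \sum_a|\varphi_a(W_v)|^2\ge\frac{|v|^2}{4u^2}.
\end{equation}

\noindent\textbf{Their Gram matrix.}
Put $\tilde A=\int f(t)A(t)\,dt$. A contour shift gives
\[
 A^\pm:=\sigma^{\pm1/2}\tilde A\sigma^{\mp1/2}=\int f(t\pm i/2)A(t)\,dt,\qquad|f(t\pm i/2)|=e^{\Omega^2/8}f(t).
\]
By cyclicity of the trace, $\varphi_a(W)=\langle V_a,W\rangle$ with $V_a^\dagger=\E_Q(Q^-R^+-R^+Q^+)$. The Gram matrix of the $V_a$ has entries $\varphi_a(V_b)$. The Leibniz rule and Eq.~\eqref{eq:lr} give
\[
 |\varphi_a(V_b)|\le\E_Q\int f(t)\|[V_b,Q(t)]\|\,dt\le4e^{\Omega^2/4}\iint f(t)f(s)M_{ab}(t-s)\,ds\,dt .
\]
The norm of the Gram matrix is thus at most $K_0=8de^{\Omega^2/4}(\int f(t)e^{\lambda|t|}dt)^2$. Consequently $\sum_a|\varphi_a(W)|^2\le K_0\langle W,W\rangle$ for every $W$. With Eqs.~\eqref{eq:kms} and \eqref{eq:detect}, this proves the lemma for $\kappa=1/(4u^2K_0)$. \qed

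\end{document}
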